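# NEARLY ABSORBING STATES UNDER INNER PRODUCT LEARNING WITH GENERAL NEIGHBORHOOD FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a one-dimensional array of unit vectors trained by inner product learning, and ask when an obtuse angle formed by three consecutive values survives an update. For a constant rate on the neighborhood of radius one, Hoshino proved under two positivity assumptions that it survives, except possibly at distance two from a unique winner. We extend this theorem to every nonincreasing neighborhood function and every interior node, under explicit inequalities involving the input, the three values and their rates. For radius one, the inequalities weaken Hoshino's assumptions and give a criterion for the two excluded nodes. They are also necessary when one specified value is left free and the remaining data are nondegenerate. Finally, for radius one and in dimension at least three, we determine all continuously differentiable radial learning mappings for which Hoshino's theorem holds.

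2020 *Mathematics Subject Classification.* 68T05.

*Key words and phrases.* Self-organizing maps, inner product learning, neighborhood function, nearly absorbing state.

## 1. A model of inner product learning with a general neighborhood function

In Kohonen's self-organizing map [9], each input attracts the value of the best matching node and the values of the nodes around it. A class of states is *absorbing* if no update leads out of it. For scalar inputs and linear combination learning, the monotone states form such a class; see [1, 2]. For planar inputs, Fort and Pagès [3] showed that the corresponding strong form of organization fails for the usual chains and grids.

Hoshino studied a weaker notion. A property is *nearly absorbing* if an update preserves it at all but a few nodes. Linear combination learning is treated in [4], and inner product learning in [5, 6, 7]. Our starting point is the main theorem of [6]. We use its model with unit values, but allow the learning rate to depend on the distance from the winner.

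(i) The node set is $I=\{1,\dots,N\}$, where $N\ge3$.

(ii) The values lie on the unit sphere $S$ of a real inner product space $H$. A *model function* is a mapping $m:I\to S$.

(iii) An input is a vector $x\in H\setminus\{0\}$. We write $e=x/\|x\|$.

(iv) One learning step is defined as follows.

- (a) A *winner* $j^*\in\operatorname{argmax}_{l\in I}\langle m(l),x\rangle$ is chosen. Ties are broken arbitrarily.
- (b) Rates $\alpha_0\ge\alpha_1\ge\dots\ge0$ are given. They form the *neighborhood function* and may change from step to step.
- (c) The updated model function is
$$m'(l)=T_{\alpha_{|l-j^*|}}m(l),\qquad\text{where}\quad T_\alpha p=\frac{p+\alpha x}{\|p+\alpha x\|}.$$

Throughout, a vector updated at a positive rate is assumed to differ from $-e$, so that no denominator vanishes. This is automatic under the assumptions of Theorem 1.1. Put
$$Q(a,b,c)=\langle a-b,c-b\rangle,\qquad Q_i(m)=Q\big(m(i-1),m(i),m(i+1)\big).$$
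An interior node $i$, that is, one with $1<i<N$, is called *obtuse* if $Q_i(m)<0$. By the *radius-one model* we mean the case $\alpha_0=\alpha_1=\alpha>0$ and $\alpha_k=0$ for $k\ge2$.

**Theorem 1.1** (Hoshino [6, Theorem 3.1]). *In the radius-one model, suppose that the winner is unique and that*
$$\langle m(l),m(l+2)\rangle\ge0\quad(1\le l\le N-2),\tag{1.1}$$
$$\langle m(l),x\rangle\ge0\quad(l\in I,\ |l-j^*|=1,2).\tag{1.2}$$
*Then every obtuse node $i$ with $|i-j^*|\ne2$ is obtuse after the update.*

Our main result, Theorem 3.1, contains this theorem. It applies to all nonincreasing rates, including Gaussian ones, and gives a condition for preservation at every interior node. Each strict decrease of the rate requires one angle condition, in which $e$ takes the place of the faster moving value. Away from the winner, this condition is a discrete analogue of the defining property of self-approaching curves [8]. Theorem 2.4 states in what sense our conditions are necessary. In Section 4 we characterize the radial learning mappings for which Theorem 1.1 is true.

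Some condition at the two excluded nodes is unavoidable, as the following example shows.

**Numerical example 1.** Take the radius-one model with $\alpha=1$, $N=4$, $x=(0,0,1)$ and
$$m(1)=(0,0,1),\quad m(2)=\tfrac13(2,1,2),\quad m(3)=(1,0,0),\quad m(4)=\tfrac15(4,-3,0).$$
The assumptions of Theorem 1.1 hold with $j^*=1$. Both interior nodes are obtuse, since $Q_2(m)=-1/3$ and $Q_3(m)=-2/15$. However, $m'(2)=(2,1,5)/\sqrt{30}$, and so $Q_3(m')=1/5-1/\sqrt{30}>0$. □

## 2. Local behavior of three values updated at different rates

Fix an input $x$. For unit vectors we have
$$Q(a,b,c)=\tfrac12\big(\|a-b\|^2+\|b-c\|^2-\|a-c\|^2\big)=\langle a-b,c\rangle+\tfrac12\|a-b\|^2.\tag{2.1}$$
If $A=\|a+\beta x\|$ and $B=\|b+\beta x\|$, then
$$A^2-B^2=2\beta\langle a-b,x\rangle,\qquad \|T_\beta a-T_\beta b\|^2=\frac{\|a-b\|^2-(A-B)^2}{AB}.\tag{2.2}$$
The second formula follows from $2\langle a+\beta x,b+\beta x\rangle=A^2+B^2-\|a-b\|^2$.

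We begin with the effect of raising the rate of a single value.

**Lemma 2.1.** *Let $p,q,r\in S$ and $\alpha\ge\beta\ge0$. Let $\ell$ be one of the functions $Q(\cdot,q,r)$ and $Q(q,\cdot,r)$ on $S$. If $\ell(e)\le0$, then*
$$\ell(T_\alpha p)\le\frac{\|p+\beta x\|}{\|p+\alpha x\|}\,\ell(T_\beta p).$$

*Proof.* On $S$ we can write $\ell=\langle\cdot,n\rangle+\ell_0$, where $(n,\ell_0)$ is $(r-q,\,1-\langle q,r\rangle)$ or $(-q-r,\,1+\langle q,r\rangle)$. In both cases $\ell_0\ge0$. Moreover,
$$T_\alpha p=s\,T_\beta p+t\,e,\qquad s=\frac{\|p+\beta x\|}{\|p+\alpha x\|},\quad t=\frac{(\alpha-\beta)\|x\|}{\|p+\alpha x\|},$$
and $s+t\ge1$ by the triangle inequality. Hence
$$\ell(T_\alpha p)=s\,\ell(T_\beta p)+t\,\ell(e)-(s+t-1)\ell_0\le s\,\ell(T_\beta p).\qquad\square$$

The first theorem will be applied at the winner.

**Theorem 2.2.** *Let $a,b,c\in S$ and $\alpha\ge\beta\ge0$, and suppose that $\langle b,x\rangle\ge\max\{\langle a,x\rangle,\langle c,x\rangle\}$. If $\alpha>\beta$, suppose also that $Q(a,e,c)\le0$. Then*
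$$Q(T_\beta a,T_\alpha b,T_\beta c)\le\frac{\|b+\beta x\|}{\|a+\beta x\|\,\|b+\alpha x\|\,\|c+\beta x\|}\,Q(a,b,c).\tag{2.3}$$

The case $\alpha=\beta$ is essentially [6, Theorem 2.1], and identity (2.4) below appears in its proof. We include a short derivation.

*Proof.* Let $A,B,C$ be the norms of $a+\beta x$, $b+\beta x$, $c+\beta x$, and put $s=A-B$ and $t=C-B$. By (2.1) and (2.2), $2ABC\,Q(T_\beta a,T_\beta b,T_\beta c)$ equals
$$(B+t)\big(\|a-b\|^2-s^2\big)+(B+s)\big(\|b-c\|^2-t^2\big)-B\big(\|a-c\|^2-(s-t)^2\big).$$
Collecting terms gives
$$2ABC\,Q(T_\beta a,T_\beta b,T_\beta c)=2B\,Q(a,b,c)+t\|a-b\|^2+s\|b-c\|^2-st(A+C).\tag{2.4}$$
Since $s,t\le0$ by (2.2), we obtain
$$Q(T_\beta a,T_\beta b,T_\beta c)\le Q(a,b,c)/(AC).\tag{2.5}$$
This is (2.3) when $\alpha=\beta$.

Let $\alpha>\beta$. Inequality (2.5) also holds with $e$ in place of $b$, because $e$ maximizes $\langle\cdot,x\rangle$ on $S$. As $T_\beta e=e$, it gives $Q(T_\beta a,e,T_\beta c)\le0$. Lemma 2.1 and (2.5) now yield (2.3). □

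The next theorem will be applied at all other nodes.

**Theorem 2.3.** *Let $a,b,c\in S$ and $\alpha\ge\beta\ge\gamma\ge0$. If $\beta>0$, suppose that $\langle a,x\rangle\ge\langle b,x\rangle$ and*
$$\|a+\beta x\|\ge\|c+\gamma x\|,\qquad\langle a+\beta x,\ \beta c-\gamma a\rangle\ge0.\tag{2.6}$$
*If $\alpha>\beta$, suppose that $Q(e,b,c)\le0$. Then*
$$Q(T_\alpha a,T_\beta b,T_\gamma c)\le\frac{\|a+\beta x\|}{\|a+\alpha x\|\,\|b+\beta x\|\,\|c+\gamma x\|}\,Q(a,b,c).\tag{2.7}$$

The closest earlier statement is [6, Theorem 2.2]. It treats $\alpha=\beta$ and $\gamma=0$, and assumes the second inequality of (2.6) together with $\|b+\beta x\|\ge1$, which is stronger than the first.

*Proof.* If $\beta=0$, then $b$ and $c$ do not move, and the assertion is trivial or follows from Lemma 2.1. Let $\beta>0$, and put
$$u=\beta x,\quad\eta=\gamma/\beta,\quad A=\|a+u\|,\quad B=\|b+u\|,\quad C=\|c+\eta u\|,$$
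$$K=\langle a+u,c-\eta a\rangle,\qquad d=\|a-b\|.$$
The assumptions say that $A\ge B$, $A\ge C$ and $K\ge0$.

(i) We first update $a$ at the rate $\beta$. We have
$$AB\,(T_\beta a-T_\beta b)=A(a-b)-(A-B)(a+u).$$
Therefore, by (2.1) and (2.2),
$$ABC\,Q(T_\beta a,T_\beta b,T_\gamma c)=A\langle a-b,c+\eta u\rangle-(A-B)\langle a+u,c+\eta u\rangle+\tfrac C2\big(d^2-(A-B)^2\big).$$
Into this we substitute
$$\langle a-b,c\rangle=Q(a,b,c)-\tfrac12d^2,\qquad\langle a-b,u\rangle=A(A-B)-\tfrac12(A-B)^2,$$
$$\langle a+u,c+\eta u\rangle=K+\eta A^2.\tag{2.8}$$
The two terms $\pm\eta A^2(A-B)$ cancel, and we obtain
$$ABC\,Q(T_\beta a,T_\beta b,T_\gamma c)=A\,Q(a,b,c)-\frac{A-C}{2}\,d^2-(A-B)K-\frac{C+\eta A}{2}(A-B)^2.\tag{2.9}$$
This identity holds regardless of the signs of $A-B$, $A-C$ and $K$. Under our assumptions it gives
$$Q(T_\beta a,T_\beta b,T_\gamma c)\le Q(a,b,c)/(BC),\tag{2.10}$$
which is (2.7) when $\alpha=\beta$.

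(ii) Let $\alpha>\beta$. We claim that $Q(e,T_\beta b,T_\gamma c)\le0$. Write $b=ye+b^\perp$ and $c=ze+c^\perp$ with $b^\perp,c^\perp$ orthogonal to $e$, and put $r=\beta\|x\|$ and $s=\eta r$. Then
$$Q(e,b,c)=(1-y)(1+z)-\langle b^\perp,c^\perp\rangle,$$
$$BC\,Q(e,T_\beta b,T_\gamma c)=(B-y-r)(C+z+s)-\langle b^\perp,c^\perp\rangle.$$
From $B^2=1+2ry+r^2$ and $C^2=1+2sz+s^2$ we get
$$B-y-r=(1-y)\frac{1+B-r}{1+B+r},\qquad C+z+s=(1+z)\frac{1+C+s}{1+C-s}.$$
Here $1+C-s>0$, since $s=0$ or $c\ne-e$. The product of the two fractions is at most $1$ exactly when $s(1+B)\le r(1+C)$, that is, when $\eta(1+B)\le1+C$.

By (2.8) and the Cauchy–Schwarz inequality, $AC\ge K+\eta A^2\ge\eta A^2$. Thus $C\ge\eta A\ge\eta B$. Since $\eta\le1$, the required inequality holds. Consequently
$$BC\,Q(e,T_\beta b,T_\gamma c)\le Q(e,b,c)\le0,$$
which proves the claim. Lemma 2.1 with $\ell=Q(\cdot,T_\beta b,T_\gamma c)$, followed by (2.10), gives (2.7). □

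We now prove converses to Theorem 2.3.

**Theorem 2.4.** (a) *Let $a,c\in S$ be such that $a,c,x$ are linearly independent, and let $\beta>0$ and $0\le\gamma\le\beta$. The implication*
$$Q(a,b,c)<0\ \Longrightarrow\ Q(T_\beta a,T_\beta b,T_\gamma c)<0$$
*holds for every $b\in S\setminus\{-e\}$ with $\langle b,x\rangle<\langle a,x\rangle$ if and only if (2.6) holds.*

(b) *Let $b,c\in S$ with $c\ne\pm b$, and let $\alpha>0$. The implication*
$$Q(a,b,c)<0\ \Longrightarrow\ Q(T_\alpha a,b,c)<0$$
*holds for every $a\in S\setminus\{-e\}$ if and only if $Q(e,b,c)\le0$.*

*Proof.* In both parts, sufficiency follows from Theorem 2.3. We prove necessity, keeping the notation of its proof.

(a) Suppose that $A<C$. The vector $a$ lies outside the plane spanned by $a+c$ and $x$. Let $b_0$ be its mirror image in that plane. Then $b_0\in S$, $b_0\ne a$, $\langle b_0,x\rangle=\langle a,x\rangle$, and
$$Q(a,b_0,c)=\langle a-b_0,a+c\rangle=0.$$
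At $b=b_0$, the right side of (2.9) equals $\frac12(C-A)\|a-b_0\|^2>0$.

Since $b_0,a+c,x$ are linearly independent, there is $v\perp b_0$ with $\langle v,a+c\rangle=1$ and $\langle v,x\rangle=-1$. Let $b$ be the normalization of $b_0+\varepsilon v$. For small $\varepsilon>0$ we have $Q(a,b,c)<0$ and $\langle b,x\rangle<\langle a,x\rangle$, while (2.9) remains positive. So the implication fails.

Suppose next that $K<0$, and fix $0<\delta<-K/A^2$. Choose $v\perp a$ with $\langle v,c\rangle=\delta$ and $\langle v,u\rangle=-1$. Let $b$ be the normalization of $a+\varepsilon v$. Then
$$Q(a,b,c)=-\delta\varepsilon+O(\varepsilon^2),\qquad A-B=\varepsilon/A+O(\varepsilon^2),\qquad d=O(\varepsilon).$$
The right side of (2.9) is $(-A\delta-K/A)\varepsilon+O(\varepsilon^2)$, which is positive for small $\varepsilon>0$. Again the implication fails.

(b) Suppose that $Q(e,b,c)>0$. The set $U=\{a\in S: Q(a,b,c)<0\}$ is open in $S$ and contains $(b-c)/\|b-c\|$, and its closure does not contain $e$. Hence $y^*=\sup_{a\in U}\langle a,e\rangle$ lies in $(-1,1)$. With $\rho=\alpha\|x\|$ we have
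$$\langle T_\alpha a,e\rangle=g(\langle a,e\rangle),\qquad g(y)=\frac{y+\rho}{\sqrt{1+2\rho y+\rho^2}}.$$
On $(-1,1)$ the function $g$ is continuous and $g(y)>y$. So if $a\in U$ and $\langle a,e\rangle$ is close enough to $y^*$, then $\langle T_\alpha a,e\rangle>y^*$, and therefore $T_\alpha a\notin U$. □

## 3. State preservation on the entire node array

We now assemble the local results. For an interior node $i\ne j^*$, let $i_-$ be the neighbor of $i$ nearer to $j^*$, and let $i_+$ be the other neighbor.

**Theorem 3.1.** *Consider the model (i)–(iv) with arbitrary rates $\alpha_0\ge\alpha_1\ge\dots\ge0$. Let $i$ be an interior node and $k=|i-j^*|$. Make the following assumptions.*

*If $k=0$ and $\alpha_0>\alpha_1$, then*
$$Q\big(m(i-1),e,m(i+1)\big)\le0.\tag{3.1}$$

*If $k\ge1$ and $\alpha_{k-1}>\alpha_k$, then*
$$Q\big(e,m(i),m(i_+)\big)\le0.\tag{3.2}$$

*If $k\ge1$ and $\alpha_k>0$, then*
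$$\begin{gathered}\langle m(i_-),x\rangle\ge\langle m(i),x\rangle,\qquad\|m(i_-)+\alpha_kx\|\ge\|m(i_+)+\alpha_{k+1}x\|,\\ \big\langle m(i_-)+\alpha_kx,\ \alpha_km(i_+)-\alpha_{k+1}m(i_-)\big\rangle\ge0.\end{gathered}\tag{3.3}$$

*Under these assumptions,*
$$Q_i(m')\le\kappa_i\,Q_i(m),\tag{3.4}$$
*where $\kappa_i>0$ is the factor in (2.3) for $k=0$ and the factor in (2.7) for $k\ge1$. In particular, if $i$ is obtuse for $m$, then it is obtuse for $m'$.*

Note that (3.4) holds whatever the sign of $Q_i(m)$. If the three values have nonnegative inner products with $x$, then $\kappa_i\le1$, so a positive $Q_i$ cannot increase.

*Proof.* (i) Let $k=0$. The middle value maximizes the inner product with $x$, and the three rates are $\alpha_1,\alpha_0,\alpha_1$. By (3.1), Theorem 2.2 applies with $(\alpha,\beta)=(\alpha_0,\alpha_1)$.

(ii) Let $k\ge1$, and put $(a,b,c)=(m(i_-),m(i),m(i_+))$. These values have rates $(\alpha,\beta,\gamma)=(\alpha_{k-1},\alpha_k,\alpha_{k+1})$. Conditions (3.2) and (3.3) are the assumptions of Theorem 2.3. Since $Q$ is symmetric in its outer arguments, (3.4) follows. □

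**Corollary 3.2.** *In the radius-one model, an obtuse node $i$ remains obtuse in each of the following cases, where the signs correspond.*

(a) *$i=j^*$ or $|i-j^*|\ge3$.*

(b) *$i=j^*\pm1$, $\ \|m(j^*)+\alpha x\|\ge1$ and $\langle m(j^*)+\alpha x,\,m(j^*\pm2)\rangle\ge0$.*

(c) *$i=j^*\pm2$ and $Q\big(e,m(j^*\pm2),m(j^*\pm3)\big)\le0$.*

*Proof.* Condition (3.1) is not required, (3.2) is required only for $k=2$, and (3.3) only for $k=1$. In the last case $i_-=j^*$, so the first inequality in (3.3) is automatic. □

Assumptions (1.1) and (1.2) imply both inequalities in (b), so Theorem 1.1 follows. By Theorem 2.4(a), when $m(j^*),m(j^*\pm2),x$ are linearly independent, (b) is the weakest condition on them that works for every value of the non-winning node $j^*\pm1$. Theorem 2.4(b) gives the corresponding statement for (c), and more generally for (3.2) whenever $\alpha_k=0$. We do not claim that (3.1) and (3.2) are necessary for arbitrary fixed rates.

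The dependence of (3.3) on $\alpha_{k+1}$ cannot be avoided. If $\gamma=\beta>0$, then (2.6) forces $c=a$. Thus Theorem 3.1 preserves no obtuse node with $k\ge1$ and $\alpha_k=\alpha_{k+1}>0$, and such nodes can really be lost. To see this, take linearly independent $a,c,x$ with pairwise positive inner products and $\langle c,x\rangle<\langle a,x\rangle$. For $\gamma=\beta$ we have $K<0$, and the proof of Theorem 2.4(a) gives a counterexample $m=(a,b,c)$ with $b$ close to $a$. Hence Theorem 1.1 is false at the node $j^*+1$ for a constant rate on a neighborhood of radius two or more, however small that rate is.

Next we give an assumption on the initial values and inputs that settles the rate-dependent inequalities at all times. Say that $m$ *recedes from* $x$ if (3.2) holds at every interior node $i\ne j^*$ with $\alpha_{|i-j^*|-1}>0$.

**Corollary 3.3.** *Let $0\le\eta<1$, and let $m_0,m_1,\dots$ be generated by inputs $x_0,x_1,\dots$. Suppose that $\alpha_{k+1}\le\eta\alpha_k$ for all $k\ge1$ at every step. Suppose also that any two vectors among the $m_0(l)$ and the $x_t/\|x_t\|$ have inner product at least $\eta$. Then, at every step at which $m_t$ recedes from $x_t$, every obtuse node other than the winner remains obtuse. An obtuse winner also remains obtuse if $\alpha_0=\alpha_1$ or if (3.1) holds.*

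*Proof.* Each updated value has the form $sp+s'e$, where $p$ is an earlier value, $s,s'\ge0$ and $s+s'\ge1$. Adjoining the updated values one at a time, we see that all values and normalized inputs have pairwise inner products at least $\eta$.

It remains to check (3.3). Use the notation of part (ii) of the proof of Theorem 3.1. If $k=1$, then $a$ is the value of the winner, so $\langle a,x\rangle\ge\langle b,x\rangle$. If $k\ge2$, the same inequality follows from (3.2) at the node $i_-$, which reads $\langle e,b-a\rangle+\frac12\|a-b\|^2\le0$.

Next, $\gamma\langle c,e\rangle\le\eta\beta\le\beta\langle a,e\rangle$ and $\gamma\le\beta$, which gives the norm inequality. Finally, $\beta\langle a,c\rangle\ge\gamma$ and $\beta\langle e,c\rangle\ge\gamma\ge\gamma\langle e,a\rangle$, which gives the last inequality. □

**Numerical example 2.** Let $N=21$ and $m(l)=(\cos 3l^\circ,\sin3l^\circ,0)$, so that every interior node is obtuse. Take the Gaussian rates $\alpha_k=\alpha\exp(-k^2/(2\sigma^2))$ with any $\alpha>0$ and $0<\sigma\le3$. Let $x$ have longitude in $[3^\circ,63^\circ]$ and latitude $w$ with $|w|\le59^\circ$.

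For $k\ge1$ we have $\alpha_{k+1}/\alpha_k\le\exp(-1/6)<0.85$, whereas
$$\langle m(i_-),m(i_+)\rangle=\cos6^\circ>0.85,\qquad\frac{\langle m(i_+),x\rangle}{\langle m(i_-),x\rangle}\ge\frac{\cos60^\circ}{\cos54^\circ}>0.85.$$
The numbers $\langle m(l),x\rangle$ are positive and nonincreasing away from the winner, so (3.3) holds. For $i\ne j^*$, the difference $\vartheta$ in longitude between $x$ and $m(i)$ lies in $[1.5^\circ,57^\circ]$. Hence
$$Q\big(e,m(i),m(i_+)\big)=2\sin1.5^\circ\,\big(\sin1.5^\circ-\cos w\,\sin(\vartheta+1.5^\circ)\big)<0.$$
Thus every interior node other than the winner remains obtuse, although all nodes have positive rates and $\alpha$ is arbitrary. An interior winner also remains obtuse if the angle between $x$ and $m(j^*)$ is at most $3^\circ$, because the left side of (3.1) equals $2\cos3^\circ\,(\cos3^\circ-\langle e,m(j^*)\rangle)$. □

## 4. Learning mappings with the nearly absorbing property

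We return to radius one and vary the learning mapping. Let $f\in C^1[0,\pi/2]$ satisfy $0<f(\theta)\le\theta$ for $\theta>0$. For a unit vector $\omega\perp e$ and $0\le\theta\le\pi/2$, define the *radial learning mapping*
$$T(\cos\theta\,e+\sin\theta\,\omega)=\cos f(\theta)\,e+\sin f(\theta)\,\omega.$$
Put $m'(l)=Tm(l)$ for $|l-j^*|\le1$, and $m'(l)=m(l)$ otherwise. This is well defined under (1.2). A dot denotes differentiation in $\theta$.

**Theorem 4.1.** *Let $\dim H\ge3$ and $N\ge3$. The following are equivalent.*

(a) *For every $m$ and $x$ that have a unique winner and satisfy (1.1) and (1.2), each obtuse node $i$ with $|i-j^*|\ne2$ remains obtuse.*

(b) *For $0<\theta<\pi/2$,*
$$\frac{\tan f(\theta)}{\tan\theta}\le\dot f(\theta)\le\frac{\sin f(\theta)}{\sin\theta}.\tag{4.1}$$

*Proof.* Put $\lambda=\sin f/\sin\theta$, with $\lambda(0)=\dot f(0)$, and $\mu=\cos f-\lambda\cos\theta$. For a point $p$ with coordinates $(\theta_p,\omega_p)$, write $\lambda_p=\lambda(\theta_p)$, $\mu_p=\mu(\theta_p)$ and $t_p=\tan(\theta_p/2)$. Then $Tp=\lambda_pp+\mu_pe$, and (2.1) gives
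$$\begin{aligned}Q(Ta,Tb,c)={}&\lambda_bQ(a,b,c)-(\lambda_b-\lambda_a)\langle a,c\rangle-(\mu_b-\mu_a)\langle e,c\rangle\\&+\tfrac12\big(\|Ta-Tb\|^2-\lambda_b\|a-b\|^2\big).\end{aligned}\tag{4.2}$$
The left inequality in (4.1) is equivalent to $\dot\lambda\ge0$. The right inequality says that $\tan(f/2)/\tan(\theta/2)$ is nonincreasing.

Assume (b). Then $f$ is increasing. Also $0<\lambda\le1$ on $[0,\pi/2]$, since the positive nonincreasing function $\tan(f/2)/\tan(\theta/2)$ tends to $\lambda(0)$ at $0$. Differentiation gives
$$\dot\mu\,\sin\theta=\lambda-\dot f\cos(\theta-f)\ge0.$$
Moreover,
$$t_p/t_q\le t_{Tp}/t_{Tq}\le1\qquad(0<\theta_p\le\theta_q).\tag{4.3}$$
For $|i-j^*|\ge3$ the three values do not move, so two cases remain.

(i) Let $i=j^*$, with values $a,b,c$, and suppose first that $b\ne e$. Put $g_{pq}=1-\langle\omega_p,\omega_q\rangle\ge0$, so that $\langle p,q\rangle=\cos(\theta_p-\theta_q)-g_{pq}\sin\theta_p\sin\theta_q$. Then
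$$\frac{Q(a,b,c)}{\sin\theta_a\sin\theta_c}=G+\frac{\sin\theta_b}{\sin\theta_c}\,g_{ab}+\frac{\sin\theta_b}{\sin\theta_a}\,g_{bc}-g_{ac},\tag{4.4}$$
where, with $\xi=t_b/t_a$ and $\zeta=t_b/t_c$,
$$G=\frac{4\sin\frac{\theta_a-\theta_b}2\,\sin\frac{\theta_c-\theta_b}2\,\cos\frac{\theta_a-\theta_c}2}{\sin\theta_a\sin\theta_c}=(1-\xi)(1-\zeta)\,\frac{1+t_b^2/(\xi\zeta)}{1+t_b^2}.$$
For $\xi,\zeta\in(0,1]$, the last expression is nonincreasing in $\xi$ and $\zeta$ and nondecreasing in $t_b$. By (4.3) and $f\le\theta$, the update does not increase $G$. It leaves each $g_{pq}$ unchanged, and multiplies the two ratios of sines in (4.4) by $\lambda_b/\lambda_c\le1$ and $\lambda_b/\lambda_a\le1$. Therefore
$$Q(Ta,Tb,Tc)\le\lambda_a\lambda_c\,Q(a,b,c).$$
By continuity this also holds for $b=e$.

(ii) Let $i=j^*\pm1$ and $(a,b,c)=(m(j^*),m(j^*\pm1),m(j^*\pm2))$. For $a\ne e$,
$$\|a-b\|^2=\sin\theta_a\sin\theta_b\Big(\frac{t_a}{t_b}+\frac{t_b}{t_a}-2\langle\omega_a,\omega_b\rangle\Big).$$
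Hence (4.3) gives $\|Ta-Tb\|^2\le\lambda_a\lambda_b\|a-b\|^2\le\lambda_b\|a-b\|^2$, and this extends to $a=e$ by continuity. The functions $\lambda$ and $\mu$ are nondecreasing, and $\langle a,c\rangle\ge0$ and $\langle e,c\rangle\ge0$ by (1.1) and (1.2). So (4.2) yields $Q(Ta,Tb,c)\le\lambda_bQ(a,b,c)$. This proves (a).

Conversely, suppose that (4.1) fails at some $\theta$. Choose orthonormal vectors $e,\omega,\nu$, and put
$$p=\cos\theta\,e+\sin\theta\,\omega,\qquad\tau=-\sin\theta\,e+\cos\theta\,\omega.$$
Let $p_s$ be the normalization of $p+\varepsilon(\tau+s\nu)$. Its angle from $e$ is $\theta+\varepsilon+O(\varepsilon^2)$. The differential of $T$ at $p$ sends $\tau+s\nu$ to $\dot f\,\tilde\tau+s\lambda\nu$, where $\tilde\tau=-\sin f\,e+\cos f\,\omega$.

If $\dot f>\lambda$, choose $\delta>0$ with $\dot f^2>(1+\delta)\lambda^2$, and take $(a,b,c)=(p_{1+\delta},p,p_{-1})$. Then
$$Q(a,b,c)=-\delta\varepsilon^2+o(\varepsilon^2),\qquad Q(Ta,Tb,Tc)=\big(\dot f^2-(1+\delta)\lambda^2\big)\varepsilon^2+o(\varepsilon^2).$$

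If $\dot\lambda<0$, choose $\delta>0$ with $\lambda\delta+\dot\lambda\sin\theta/\sqrt2<0$. Take $(a,b,c)=(p,\,p_s,\,(\omega+\nu)/\sqrt2)$ with $s=\sqrt2\,\delta-\cos\theta$. By (2.1) and (4.2),
$$Q(a,b,c)=-\delta\varepsilon+o(\varepsilon),\qquad Q(Ta,Tb,c)=-\Big(\lambda\delta+\frac{\dot\lambda\sin\theta}{\sqrt2}\Big)\varepsilon+o(\varepsilon).$$

In either case set $x=e$, $m(1)=a$, $m(2)=b$ and $m(l)=c$ for $l\ge3$. For small $\varepsilon>0$, conditions (1.1) and (1.2) hold. The unique winner is node $2$ in the first case and node $1$ in the second. Since $Q_2(m)<0<Q_2(m')$, statement (a) fails. □

Inner product learning with $\rho=\alpha\|x\|$ has $\lambda=(1+2\rho\cos\theta+\rho^2)^{-1/2}$, which is increasing, and $\dot f=(1+\rho\cos\theta)\lambda^2\le\lambda$. So Theorem 1.1 is also a special case of Theorem 4.1.

The geodesic update used in Riemannian self-organizing maps [10] has $f(\theta)=q\theta$ with $0<q<1$. It satisfies (4.1) by the convexity of $\tan$ and the concavity of $\sin$, and therefore has the same nearly absorbing property. In contrast, normalizing $p+\rho\langle p,e\rangle e$ with $\rho>0$ gives $\tan f=\tan\theta/(1+\rho)$. Then $\dot f/\lambda=\cos f/\cos\theta>1$, so this learning mapping does not have the property at any rate.
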